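# Minimax Adaptive Variance Minimization over the Simplex and Other Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the decision set determines the regret of online variance minimization with covariance matrices $0\preceq C_t\preceq I$. Earlier work gives the same square-root bound for the unit sphere and for the probability simplex. For the simplex, we determine the minimax static and adaptive regret up to absolute constants, for every dimension $n\ge3$, horizon $T$ and loss budget $L$. In high dimension the regret grows as $L^{1/3}$, with no dependence on $n$ and no logarithmic factor. Without a budget, its maximum over all dimensions is $\Theta(T^{1/4})$. A deterministic polynomial-time algorithm attains these rates. We then classify all compact decision sets: the minimax regret is $0$, $\Theta(\ln T)$ or $\Theta(\sqrt T)$, and a convexity condition decides which.

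## 1 Introduction

In online learning, a learner repeatedly commits to a decision before seeing the loss function that will score it. In online variance minimization, introduced by Warmuth and Kuzmin [1], the decision is a vector $y_t$ in a set $\Omega$, and the loss is $y_t^\top C_ty_t$ for a covariance matrix $C_t$. On the unit sphere this is the search for a direction of least variance. On the simplex it is the search for a portfolio of least risk.

Static regret compares the learner with the best fixed decision over the whole horizon. Adaptive regret [2] makes this comparison on every time interval, and so also measures how quickly the learner reacts to change.

Yuan and Lamperski [3] pose the adaptive problem for a general $\Omega$ under the assumption $0\preceq C_t\preceq I$. They treat the sphere and the simplex, and in both cases obtain regret $O(\sqrt{L\ln(nT)}+\ln(nT))$, where $L$ bounds the loss of the comparator. This raises the question of whether the two sets are equally hard and, more generally, which property of $\Omega$ decides the rate.

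We give two answers. The first is the exact order of the minimax regret on the simplex. Without a loss budget it is

$$
\frac Tn\ \ \text{ for } T\le n,\qquad \Big(\frac Tn\Big)^{1/3}\ \ \text{ for } n\le T\le n^4,\qquad n\Big(1+\ln\frac T{n^4}\Big)\ \ \text{ for } T\ge n^4 . \tag{1}
$$

Thus the problem becomes *easier* as the dimension grows beyond $T^{1/4}$, and the worst dimension costs $\Theta(T^{1/4})$. The second answer covers every compact $\Omega$ in fixed dimension. Apart from trivial sets, the regret is $\Theta(\ln T)$ if $\Omega$ casts the same shadow from the origin as some convex set, and $\Theta(\sqrt T)$ otherwise.

The best earlier bounds that we know for the simplex come from general theory. Gradient descent on smooth losses gives $O(1+\sqrt L)$ [4], and the Online Newton Step gives $O(n\ln T)$ [5]. Both have adaptive versions [6, 2]. Even after observing that $L\le T/n$, the better of the two is about $T^{1/3}$ in the worst dimension. Cube-root rates for curved losses are known from nonconstructive entropy arguments [7] and for moving comparators [8, 9]. The bounds in [8, 9] contain an additive term at least linear in $n$, so they do not improve the picture for a fixed comparator. Our results use the spectral normalization of [3]. We claim no improvement under the weaker entrywise normalization of [1].

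Several of our tools are borrowed. The regularizer adapts the combination of a logarithmic barrier and a volumetric barrier [10] that Jézéquel, Ostrovskii and Gaillard [11] introduced for log-loss portfolios. We shift the barrier outside the simplex, which removes the dimension from the bound. Restarts triggered by the accumulated loss appear in [6], and we combine the restarted copies as specialists [12]. For the classification, Abernethy et al. [13] showed that a kink in the minimum expected loss forces regret $\sqrt T$, and Lee, Bartlett and Williamson [14] showed that convexity governs fast rates in least-squares regression. Our geometric step adapts Vlasov's fixed-point argument for Chebyshev sets [15] from balls with a moving center to centered ellipsoids of varying shape.

### 1.1 Notation

The simplex is $\Delta=\{y\in\mathbb R^n: y\ge0,\ \sum_jy_j=1\}$. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For $C\succ0$, let $\langle u,v\rangle_C=u^\top Cv$ and $\|u\|_C^2=\langle u,u\rangle_C$. Our rates are expressed through the nondecreasing function

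$$
\phi_n(L)=\begin{cases}L^{1/3},&0\le L\le n^3,\\ n\big(1+\ln(L/n^3)\big),&L>n^3.\end{cases}
$$

## 2 Problem Formulation

Let $\Omega$ be a nonempty compact subset of the Euclidean unit ball. In round $t$ the learner chooses $y_t\in\Omega$, possibly at random. It then observes a matrix $0\preceq C_t\preceq I$ and pays $f_t(y_t)$, where $f_t(y)=y^\top C_ty$. The sequence of matrices is arbitrary and fixed in advance. Define

$$
L_{r,s}=\min_{u\in\Omega}\sum_{t=r}^sf_t(u),\qquad \mathcal R_{r,s}=\sum_{t=r}^s\mathbb E f_t(y_t)-L_{r,s}.
$$

The static regret is $\mathcal R_{1,T}$, and the adaptive regret is $\max_{1\le r\le s\le T}\mathcal R_{r,s}$. The minimax regret is the infimum over algorithms of the supremum over sequences. A *loss budget* $L$ restricts the sequences to those with $L_{1,T}\le L$. Since losses are nonnegative, this is the same as requiring $L_{r,s}\le L$ on every interval.

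Sections 3 and 4 concern $\Omega=\Delta$, where we use three elementary facts.

- The uniform vector has loss at most $\|\mathbf 1/n\|^2=1/n$ in every round. Hence only budgets $L\le T/n$ matter, and $L=T/n$ is no restriction.
- For $y\in\Delta$ and any $\delta\in\mathbb R^n$, the Cauchy–Schwarz inequality and $C_t^2\preceq C_t$ give
$$
(\delta^\top C_ty)^2\le f_t(y)\,\delta^\top C_t\delta\le\delta^\top C_t\delta,\qquad \|C_ty\|^2\le f_t(y)\le1. \tag{2}
$$
- By (2), $\nabla^2f_t\succeq\frac12\nabla f_t\nabla f_t^\top$ on $\Delta$. Hence $e^{-f_t/2}$ is concave there.

## 3 Learning the Best Fixed Portfolio

We first treat static regret. Given the learner's decision $y_t$, put

$$
g_t=C_ty_t,\qquad \ell_t(y)=2g_t^\top(y-y_t)+\big(g_t^\top(y-y_t)\big)^2,\qquad A_t=\sum_{s\le t}g_sg_s^\top .
$$

Expanding $f_t$ around $y_t$ and using (2) gives

$$
f_t(y_t)-f_t(u)\le-\ell_t(u)\qquad\text{for all }u\in\Delta. \tag{3}
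$$

For a shift $\gamma\in(0,1/2]$, let $S(y)=\operatorname{diag}(y+\gamma\mathbf 1)$ and define

$$
F_t(y)=\sum_{s\le t}\ell_s(y)-8\sum_{j=1}^n\ln(y_j+\gamma)+\ln\det\big(S(y)^{-2}+A_t\big). \tag{4}
$$

> **Algorithm 1: Variance minimization with a shifted barrier**
>
> **Input:** $\gamma\in(0,1/2]$. For $t=1,2,\dots$:
> 1. Find $y_t\in\Delta$ such that $\nabla F_{t-1}(y_t)^\top(y-y_t)\ge-\frac1{t(t+1)}$ for all $y\in\Delta$.
> 2. Play $y_t$, receive $C_t$, and form $F_t$ by (4).

The exact minimizer of $F_{t-1}$ satisfies the condition in Step 1. The next lemma shows that a suitable point can be computed.

**Lemma 1.** *For $A\succeq0$, the function $W(y)=\ln\det(S(y)^{-2}+A)$ satisfies $0\preceq\nabla^2W\preceq(2+4n)\gamma^{-2}I$ on $\Delta$.*

*Proof.* Expanding the determinant along its diagonal part gives

$$
W(y)=\ln\sum_{J\subseteq\{1,\dots,n\}}c_Je^{\varphi_J(y)},\qquad \varphi_J(y)=-2\sum_{j\in J}\ln(y_j+\gamma).
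$$

Here $c_J\ge0$ is the principal minor of $A$ on the complement of $J$, and the empty minor is $1$. Draw $J$ with probability proportional to $c_Je^{\varphi_J(y)}$. Then $\nabla^2W=\mathbb E\nabla^2\varphi_J+\operatorname{Cov}(\nabla\varphi_J)$. It remains to note that $0\preceq\nabla^2\varphi_J\preceq2\gamma^{-2}I$ and $\|\nabla\varphi_J\|^2\le4n\gamma^{-2}$. ∎

Thus $F_{t-1}$ is convex and $\beta$-smooth with $\beta=O(t+n/\gamma^2)$. For such a function on $\Delta$, the Frank–Wolfe method finds a point satisfying the inequality of Step 1 with tolerance $\epsilon$ in $O(\beta/\epsilon)$ iterations [16]. A gradient costs $O(n^3)$ operations, so Step 1 takes time polynomial in $n$, $t$ and $1/\gamma$.

The main step of the analysis is that the growth of the determinant pays for the learner's movement.

**Lemma 2.** *For every $t\ge1$, Algorithm 1 satisfies $\min_\Delta F_t\ge\min_\Delta F_{t-1}-\frac1{t(t+1)}$.*

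*Proof.* Fix $y\in\Delta$ and set

$$
\delta=y-y_t,\qquad z=g_t^\top\delta,\qquad H=S(y)^{-2}+A_{t-1},\qquad \sigma=g_t^\top H^{-1}g_t .
$$

The matrix determinant lemma gives $F_t(y)=F_{t-1}(y)+2z+z^2+\ln(1+\sigma)$.

Let $x_j=(y_j+\gamma)/(y_{t,j}+\gamma)$ and $\omega(x)=x-1-\ln x$. Expand $F_{t-1}$ around $y_t$, and use Step 1 and the convexity in Lemma 1. This gives

$$
F_{t-1}(y)\ge F_{t-1}(y_t)-\frac1{t(t+1)}+D,\qquad D=\delta^\top A_{t-1}\delta+8\sum_j\omega(x_j).
$$

It therefore suffices to prove that $D+2z+z^2+\ln(1+\sigma)\ge0$. This is clear if $g_t=0$, so assume $\sigma>0$.

If some $x_j<1/2$, then $D\ge8\omega(1/2)>1$, while $2z+z^2\ge-1$.

Otherwise every $x_j\ge1/2$. Since $\omega''(x)=x^{-2}$, Taylor's theorem gives

$$
8\omega(x_j)\ge\frac{4(x_j-1)^2}{\max\{1,x_j\}^2}\ge\frac{(x_j-1)^2}{x_j^2}=\frac{\delta_j^2}{(y_j+\gamma)^2}.
$$

Hence $D\ge\delta^\top H\delta\ge z^2/\sigma$, and

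$$
D+2z+z^2\ge(1+1/\sigma)z^2+2z\ge-\frac{\sigma}{1+\sigma}\ge-\ln(1+\sigma).\qquad∎
$$

**Theorem 1.** *For every $T\ge1$, Algorithm 1 satisfies*

$$
\mathcal R_{1,T}\le\frac{15}\gamma+2n\ln\Big(1+\frac{\gamma^2L_{1,T}}n\Big)\le\frac{15}\gamma+2\gamma^2L_{1,T}.
$$

*Proof sketch.* Lemma 2 bounds the regret by the regularizer evaluated at the comparator. The shifted barrier varies by only $O(1/\gamma)$ over $\Delta$, whatever the dimension. Hadamard's inequality controls the determinant. ∎

Complete versions of all sketched proofs are in the supplementary material.

## 4 Online Adaptive Variance Minimization over the Simplex

A fixed-share step with rate $1/T$ would add a term $\ln T$ to the regret, and this can exceed the rate (1) when $n$ is large. We instead start new copies of Algorithm 1 whenever the learner has accumulated one more unit of loss.

> **Algorithm 2: Adaptive variance minimization over the simplex**
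>
> Time is divided into epochs $i=1,2,\dots$. For $t=1,2,\dots$:
> 1. If epoch $i$ begins at $t$, start a copy $(i,k)$ of Algorithm 1 for each $k=1,\dots,\lceil\log_2n\rceil$. Give it shift $\gamma=2^{-k}$ and weight $w_{i,k}=2^{-k}/(i(i+1))$.
> 2. Collect the decisions $y_t^{i,k}$ of all copies started so far, and play their weighted average $y_t$.
> 3. Pass $C_t$ to these copies, and multiply each weight $w_{i,k}$ by $\exp\big(\frac12[f_t(y_t)-f_t(y_t^{i,k})]\big)$.
> 4. End the epoch if the learner's loss within it has reached $1$.

The algorithm is deterministic and needs neither $T$ nor $L$. Round $t$ takes time polynomial in $n$ and $t$.

**Theorem 2.** *For $n\ge2$ and every interval $[r,s]$, Algorithm 2 satisfies*

$$
\mathcal R_{r,s}\le81+34\,\phi_n(L_{r,s})+4\ln(1+L_{1,s}).
$$

*Proof sketch.* The learner loses less than $2$ between time $r$ and the start of the next epoch. From then on it competes with the best-tuned copy started in that epoch. The price is logarithmic in the number of earlier epochs, which is $O(1+L_{1,s})$. ∎

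We next show that the bound cannot be improved, even for static regret.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $T\ge1$ and $0\le L\le T/n$. For every randomized algorithm, there is a sequence of matrices $0\preceq C_t\preceq I$ of rank at most one with $L_{1,T}\le L$ and*

$$
\mathcal R_{1,T}\ge c\min\{T/n,\ 1+\phi_n(L)\}.
$$

*Proof sketch.* The obstacle is that the uniform vector never loses more than $1/n$ in a round. The adversary therefore mostly plays a quiet matrix, which charges order $1/n$ for leaving one anchor asset. With probability $1/n$ it plays a shock, which correlates the anchor with one of $d$ other assets. The learner cannot foresee the shocks. It must hold the anchor and estimate $d$ hedging weights of size about $1/d$ from about $L$ shocks, at a cost of order $d\ln(1+L/d^3)$. ∎

Together these results determine the minimax regret.

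**Theorem 4.** *For $n\ge3$, $T\ge1$ and a loss budget $0\le L\le T/n$, the minimax static and adaptive regrets over $\Delta$ are both within absolute constant factors of*

$$
\min\{T/n,\ 1+\phi_n(L)\}.
$$

*Without a budget they have order (1), whose maximum over $n$ is $\Theta(T^{1/4})$.*

*Proof.* The lower bound is Theorem 3. The uniform vector has adaptive regret at most $T/n$. Since $\ln(1+L)\le3\phi_n(L)$, Algorithm 2 has adaptive regret at most $81+46\phi_n(L)$. Using the better of the two gives the upper bound.

Setting $L=T/n$ gives (1). For $n\ge T^{1/4}$, the value in (1) is at most $T^{1/4}$. For $n\le T^{1/4}$ it is at most $4T^{1/4}$, because $1+4\ln x\le4x$ for $x\ge1$. The choice $n=\max\{3,\lceil T^{1/4}\rceil\}$ attains order $T^{1/4}$. ∎

## 5 Extension to Arbitrary Decision Sets

We now fix $n$ and allow any $\Omega$. Shrinking a decision or changing its sign never increases its loss. This suggests defining the *shadow* of a nonempty compact set $A$, together with its minimum variance:

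$$
\operatorname{sh}(A)=\{v:\lambda v\in A\text{ for some }\lambda\in[-1,1]\},\qquad h_A(C)=\min_{u\in A}u^\top Cu .
$$

Call $\Omega$ *shadow-convex* if $\operatorname{sh}(\Omega)=\operatorname{sh}(K)$ for some compact convex set $K$. Call it *trivial* if it contains the origin or lies on a line through the origin.

**Lemma 3.** *For nonempty compact sets $A$ and $B$, we have $\operatorname{sh}(A)=\operatorname{sh}(B)$ if and only if $h_A(C)=h_B(C)$ for all $C\succ0$. In that case the equality holds for all $C\succeq0$.*

*Proof.* For $C\succeq0$, the value $h_A(C)$ is also the minimum of $v^\top Cv$ over $\operatorname{sh}(A)$. So the shadow determines $h_A$.

For the converse, we show that $v\in\operatorname{sh}(A)$ whenever $v^\top Cv\ge h_A(C)$ for all $C\succ0$. This characterizes the shadow in terms of $h_A$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. A minimizer $u_\kappa\in A$ for the matrix $I+\kappa\Pi$ satisfies $\|u_\kappa\|^2+\kappa\|\Pi u_\kappa\|^2\le\|v\|^2$. Any limit point $u\in A$ as $\kappa\to\infty$ has $\Pi u=0$ and $\|u\|\le\|v\|$. Hence $u=\lambda v$ with $|\lambda|\le1$. ∎

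The next lemma is the geometric core of the classification.

**Lemma 4.** *The set $\Omega$ is shadow-convex if and only if, for every $C\succ0$, the minimizer of $u^\top Cu$ over $\Omega$ is unique up to sign.*

*Proof.* Both conditions hold if $0\in\Omega$, so assume $0\notin\Omega$.

Suppose that $\operatorname{sh}(\Omega)=\operatorname{sh}(K)$ with $K$ convex, and let $u$ be a minimizer over $\Omega$. Then $\lambda u\in K$ for some $|\lambda|\le1$. Since $h_K=h_\Omega$, we have $|\lambda|=1$, and $\lambda u$ is the unique minimizer over $K$. This proves one direction.

For the other, replace $\Omega$ by $\Omega\cup(-\Omega)$, which has the same shadow. By compactness and uniqueness, the matrix $uu^\top$ formed from the minimizers depends continuously on $C\succ0$. The map $u\mapsto uu^\top$ on $\mathbb R^n\setminus\{0\}$ is a two-sheeted covering of its image, and the positive definite cone is convex. So there is a continuous choice of minimizer $u(C)\in\Omega$.

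Fix $C\succ0$ and $\kappa>0$. The map $w\mapsto u(C+\kappa Cww^\top C)$ sends the unit ball continuously into itself. By Brouwer's theorem it has a fixed point $w$, which lies in $\Omega$ and satisfies

$$
\|v\|_C^2+\kappa\langle w,v\rangle_C^2\ \ge\ \|w\|_C^2\big(1+\kappa\|w\|_C^2\big)\qquad\text{for all }v\in\Omega. \tag{5}
$$

The left side is at most $\|v\|_C^2(1+\kappa\|w\|_C^2)$. Hence $\|v\|_C\ge\|w\|_C$ for all $v\in\Omega$, and so $w=\pm u(C)$. Therefore (5) holds with $w=u(C)$ for every $\kappa$. Dividing by $\kappa$ and letting $\kappa\to\infty$ gives

$$
|\langle u(C),v\rangle_C|\ge\|u(C)\|_C^2>0\qquad\text{for all }v\in\Omega .
$$

The set $E=\{u(C'):C'\succ0\}$ is connected and contains $u(C)$, so this inner product is positive throughout $E$. Consequently $\langle u(C),v\rangle_C\ge\|u(C)\|_C^2$ on the closed convex hull $K$ of $E$. By Cauchy–Schwarz, $u(C)$ minimizes $\|v\|_C$ over $K$. Thus $h_K(C)=h_\Omega(C)$ for every $C\succ0$, and Lemma 3 completes the proof. ∎

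**Theorem 5.** *Fix $\Omega$ and impose no loss budget. As $T\to\infty$, the minimax static and adaptive regrets behave as follows, with constants depending on $\Omega$.*

1. *If $\Omega$ is trivial, both are $0$.*
2. *If $\Omega$ is nontrivial and shadow-convex, both are $\Theta(\ln T)$. A deterministic algorithm attains this rate.*
3. *If $\Omega$ is not shadow-convex, both are $\Theta(\sqrt T)$. Every deterministic algorithm has worst-case regret linear in $T$.*

*Proof sketch.* On a shadow-convex set, the learner runs an algorithm for exp-concave losses on $K$ and shrinks its decisions into $\Omega$. On any other set, Lemma 4 supplies a positive definite matrix with two essentially different minimizers, and the adversary perturbs this tie. The logarithmic lower bound comes from an unknown mixture of two projections. ∎

For $n\ge2$, the second class contains the simplex. It also contains nonconvex sets, such as the boundary of a convex body that avoids the origin. The third class contains the unit sphere, its nonnegative part and the unit $\ell_1$ sphere, since each has a tie at $C=I$. The theorem also explains why the algorithm of [3] for the sphere must randomize, while the one for the simplex need not.

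## 6 Conclusion

The two decision sets studied in [3] represent the only two nontrivial asymptotic behaviors of online variance minimization. For the simplex we determined the minimax regret uniformly in the dimension, the horizon and the loss budget, and found that adaptivity costs only a constant factor.

We have not optimized the constants or evaluated the algorithms experimentally. They solve convex programs in every round and are much slower than exponentiated gradient. Attaining the rate of Theorem 4 with $O(n^2)$ work per round remains open.

## References

[1] M. K. Warmuth and D. Kuzmin. Online variance minimization. COLT, 2006.

[2] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[3] J. Yuan and A. Lamperski. Online adaptive principal component analysis and its extensions. arXiv:1901.07687, 2019.

[4] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.

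[5] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[6] L. Zhang, T.-Y. Liu and Z.-H. Zhou. Adaptive regret of convex and smooth functions. ICML, 2019.

[7] A. Rakhlin and K. Sridharan. Online non-parametric regression. COLT, 2014.

[8] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[9] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[10] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[11] R. Jézéquel, D. M. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[12] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[13] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

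[14] W. S. Lee, P. L. Bartlett and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

[15] L. P. Vlasov. Chebyshev sets in Banach spaces. *Soviet Mathematics Doklady*, 1961.

[16] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[17] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

---

# Supplementary

We first record a special case of the van Trees inequality [17]. Let $q(\zeta)=2\cos^2(\pi\zeta)$ on $[-\frac12,\frac12]$, and $q=0$ elsewhere. This is a continuously differentiable density with mean zero. Its variance and Fisher information are

$$
\nu=\frac1{12}-\frac1{2\pi^2}>\frac1{32},\qquad \int_{q>0}\frac{(q')^2}q=4\pi^2 .
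$$

**Lemma 5.** *Let $\zeta_0,\dots,\zeta_M$ be independent with density $q$, and let $\beta>0$. Put $\theta=\beta(\zeta_0+\frac12)$ and $\xi_i=\theta+\zeta_i$ for $1\le i\le M$. Every bounded estimator $\hat\theta(\xi_1,\dots,\xi_M)$ satisfies*

$$
\mathbb E(\hat\theta-\theta)^2\ge\frac1{4\pi^2(\beta^{-2}+M)}.
$$

*Proof.* The joint density $p(\theta,\xi)$ is continuously differentiable and compactly supported. Integration by parts in $\theta$ gives $\mathbb E[(\hat\theta-\theta)\,\partial_\theta\ln p]=1$. The score equals $\beta^{-1}(q'/q)(\zeta_0)-\sum_{i\ge1}(q'/q)(\zeta_i)$. Its terms are independent and centered, so its variance is $4\pi^2(\beta^{-2}+M)$. Now apply Cauchy–Schwarz. ∎

## A Proof of Theorem 1

Let $u$ be a best fixed decision. Write $L=L_{1,T}$, $\hat L=\sum_tf_t(y_t)$ and $V_j=(A_T)_{jj}$. By (2), $\sum_jV_j\le\hat L$.

Summing Lemma 2 over $t$ gives $F_T(u)\ge\min_\Delta F_0-1$. For $y\in\Delta$,

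$$
F_0(y)=-10n\ln\gamma-10\sum_j\ln(1+y_j/\gamma)\ge-10n\ln\gamma-10/\gamma .
$$

On the other hand,

$$
F_T(u)=\sum_t\ell_t(u)-10n\ln\gamma-10\sum_j\ln(1+u_j/\gamma)+\ln\det\big(I+S(u)A_TS(u)\big).
$$

By Hadamard's inequality, the last term is at most

$$
\sum_j\ln\big(1+(u_j+\gamma)^2V_j\big)\le2\sum_j\ln(1+u_j/\gamma)+\sum_j\ln(1+\gamma^2V_j).
$$

Combining these estimates with (3) and the concavity of the logarithm, we obtain

$$
\hat L-L\le-\sum_t\ell_t(u)\le1+\frac{10}\gamma+\sum_j\ln(1+\gamma^2V_j)\le\frac{11}\gamma+n\ln\Big(1+\frac{\gamma^2\hat L}n\Big). \tag{6}
$$

The last term is at most $\gamma^2\hat L\le\hat L/4$, so $\hat L\le\frac43(L+11/\gamma)$. Substitute this into (6), and use $\ln(1+\frac43x+x')\le\frac43\ln(1+x)+x'$ for $x,x'\ge0$. The result is

$$
\hat L-L\le\frac{11}\gamma+\frac{44\gamma}3+\frac43n\ln\Big(1+\frac{\gamma^2L}n\Big).
$$

Since $\gamma\le1/2$, the first two terms sum to at most $15/\gamma$. ∎

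## B Proof of Theorem 2

Regard each copy that has not yet started as holding its initial weight. The total weight is then initially at most $1$. By the concavity of $e^{-f_t/2}$ and Jensen's inequality, Step 3 never increases it. So no weight ever exceeds $1$. If epoch $i$ starts at time $\tau_i\le s$, this means that

$$
\sum_{t=\tau_i}^s\big[f_t(y_t)-f_t(y_t^{i,k})\big]\le2\ln\big(2^ki(i+1)\big)\le2^k+4\ln(i+1). \tag{7}
$$

Apply the first inequality in (7), and then Theorem 1, to the copy $(1,1)$. The learner's loss on $[1,s]$ is at most $33+\frac32L_{1,s}$. Every completed epoch contributes at least $1$ to this loss. Hence

$$
i+1\le35(1+L_{1,s})\qquad\text{whenever }\tau_i\le s. \tag{8}
$$

The learner's loss within any one epoch is less than $2$. If no epoch starts in $[r,s]$, the theorem follows. Otherwise let $\tau_i$ be the first such start. The learner loses less than $2$ on $[r,\tau_i)$.

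Write $L=L_{r,s}$ and $d=\min\{n,\max\{2,L^{1/3}\}\}$. Choose $k=\lceil\log_2d\rceil$ and $\gamma=2^{-k}$. Then

$$
d\le2^k\le2d\le4+2\phi_n(L).
$$

We also have $n\ln(1+\gamma^2L/n)\le\phi_n(L)$. Indeed, for $L\le n^3$ the left side is at most $L/d^2\le L^{1/3}$, and for $L>n^3$ it is at most $n\ln(1+L/n^3)$.

Since $L_{\tau_i,s}\le L$, Theorem 1 bounds the loss of copy $(i,k)$ on $[\tau_i,s]$ by $L+15\cdot2^k+2\phi_n(L)$. Together with (7) and (8), this gives

$$
\mathcal R_{r,s}\le2+16\cdot2^k+2\phi_n(L)+4\ln\big(35(1+L_{1,s})\big)\le81+34\phi_n(L)+4\ln(1+L_{1,s}).\qquad∎
$$

## C Proof of Theorem 3

We construct random sequences that satisfy the budget surely, and bound the expected regret from below. Some fixed sequence then has at least that regret.

**Case $L<2$.** Let $b=\mathbf 1-e_1-e_2$. In each round, play $bb^\top/(n-2)$ with probability $1-1/n$. Otherwise play a shock $e_Je_J^\top$, with $J$ uniform on $\{1,2\}$. After the first shock, play $0$ in every round. One of $e_1,e_2$ has total loss zero.

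Suppose that no shock has yet occurred, and that the learner plays $y$ with $y_1+y_2=w$. Its expected loss in this round is

$$
\frac{n-1}{n(n-2)}(1-w)^2+\frac{y_1^2+y_2^2}{2n}\ge\frac1n\Big[(1-w)^2+\frac{w^2}4\Big]\ge\frac1{5n}.
$$

The expected regret is therefore at least

$$
\frac1{5n}\sum_{t=0}^{T-1}(1-1/n)^t\ge\frac15\big(1-e^{-T/n}\big)\ge\frac1{10}\min\{T/n,1\}.
$$

This suffices, because $1+\phi_n(L)\le3$.

**Case $L\ge2$: the construction.** Set

$$
d=\min\{n-2,\lfloor L^{1/3}\rfloor\},\qquad \beta=\frac1{64d},\qquad N=\lfloor nL/4\rfloor .
$$

Then $d\ge1$ and $nL/8\le N\le T$. Draw $\theta_1,\dots,\theta_d\in[0,\beta]$ independently from the prior of Lemma 5.

Call round $t$ *live* if $t\le N$ and fewer than $\lfloor2L\rfloor$ shocks have occurred before it. In all other rounds let $C_t=0$. In a live round, use fresh randomness as follows.

- With probability $1-1/n$, play the quiet matrix $bb^\top/(n-1)$, where now $b=\mathbf 1-e_n$.
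- With probability $1/n$, play a shock. Draw $J$ uniformly from $\{1,\dots,d\}$ and $\zeta$ from $q$. Put $\xi=\theta_J+\zeta$ and $C_t=\frac12(\xi e_n-e_J)(\xi e_n-e_J)^\top$.

Since $|\xi|\le1$, all these matrices satisfy $0\preceq C_t\preceq I$. The decision $e_n$ loses nothing in quiet rounds and at most $1/2$ in each shock. Hence $L_{1,T}\le L$ surely.

**Reduction to estimation.** Given $\theta$, the expected loss of $y\in\Delta$ in a live round is

$$
\bar f(y)=\frac1n\Big[(1-y_n)^2+\frac\nu2y_n^2+\frac1{2d}\sum_{j=1}^d(y_j-\theta_jy_n)^2\Big].
$$

Let $a=1/(1+\nu/2)$. Define a comparator $u$ by $u_n=a$ and $u_j=a\theta_j$ for $j\le d$, with the remaining mass on coordinate $n-1$. This is a point of $\Delta$, because $a\sum_j\theta_j\le a/64\le a\nu/2=1-a$. Completing the square and using $\theta_j\le1$ gives

$$
\begin{aligned}
\bar f(y)-\bar f(u)&=\frac1n\Big[\Big(1+\frac\nu2\Big)(y_n-a)^2+\frac1{2d}\sum_{j=1}^d(y_j-\theta_jy_n)^2\Big]\\
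&\ge\frac1{2nd}\sum_{j=1}^d\big[\theta_j^2(y_n-a)^2+(y_j-\theta_jy_n)^2\big]\ \ge\ \frac1{4nd}\sum_{j=1}^d(y_j-a\theta_j)^2 .
\end{aligned}
$$

Both $y_t$ and the event that round $t$ is live are determined before the randomness of round $t$ is drawn. Therefore

$$
\mathbb E\,\mathcal R_{1,T}\ge\frac1{4nd}\sum_{t=1}^N\sum_{j=1}^d\mathbb E\big[\mathbb 1\{t\text{ is live}\}\,(y_{t,j}-a\theta_j)^2\big]. \tag{9}
$$

**The estimation error.** Fix $t\le N$ and $j\le d$. Let $M$ be the number of shocks before round $t$ with index $j$. Condition on the following:

- the times and indices of all shocks before round $t$;
- the learner's internal randomness;
- the parameters $\theta_i$ and the noise variables belonging to indices $i\ne j$.

These are independent of $\theta_j$ and of its noise variables. They determine $M$ and whether round $t$ is live. Given them, $y_{t,j}/a$ is a bounded function of $M$ noisy observations of $\theta_j$. By Lemma 5, the conditional mean of $(y_{t,j}-a\theta_j)^2$ is at least $a^2/\big(4\pi^2(\beta^{-2}+M)\big)$.

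By Markov's inequality, round $t$ fails to be live with probability at most $(N/n)/\lfloor2L\rfloor\le1/4$. Likewise, $M>4t/(nd)$ with probability at most $1/4$. So with probability at least $1/2$, the round is live and $M\le4t/(nd)$. Inserting this in (9) gives

$$
\mathbb E\,\mathcal R_{1,T}\ge\frac{a^2d}{128\pi^2}\sum_{t=1}^N\frac1{t+1024nd^3}\ge\frac{a^2d}{128\pi^2}\ln\Big(1+\frac{2^{-14}L}{d^3}\Big)\ge c'\,d\ln\Big(1+\frac L{d^3}\Big),
$$

where $c'=2^{-21}a^2/\pi^2$.

If $L\le n^3$, then $L^{1/3}/3\le d\le L^{1/3}$. If $L>n^3$, then $n/3\le d\le n$ and $\ln(1+L/n^3)\ge\frac13(1+\ln(L/n^3))$. In both cases $d\ln(1+L/d^3)\ge\phi_n(L)/9$. Since $\phi_n(L)\ge1$, the theorem follows. ∎

## D Proof of Theorem 5

Write $h=h_\Omega$, and let $u_0$ be a point of least norm in $\Omega$. We prove the upper bounds for adaptive regret and the lower bounds for static regret.

**Trivial sets.** Here $u_0^\top Cu_0=h(C)$ for every $C\succeq0$, so playing $u_0$ gives regret $0$. No algorithm does better on the sequence $C_t=0$.

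**The logarithmic upper bound.** Let $K$ be compact and convex with $\operatorname{sh}(K)=\operatorname{sh}(\Omega)$, and let $\rho=\max_{y\in K}\|y\|$. As in Section 2, the losses are $1/(2\rho^2)$-exp-concave on $K$, and their gradients have norm at most $2\rho$.

We use the following result of [2, 5]. For $\alpha$-exp-concave losses with gradient norms at most $G$ on a compact convex set of diameter $D$ in $\mathbb R^n$, a deterministic algorithm has adaptive regret $O((1/\alpha+GD)\,n\ln T)$.

Run this algorithm on $K$. When it proposes $y\in K\subseteq\operatorname{sh}(\Omega)$, play a point $\lambda y\in\Omega$ with $|\lambda|\le1$. This does not increase the loss. By Lemma 3, the best fixed loss on each interval is the same for $K$ and $\Omega$.

**The logarithmic lower bound.** Let $\Omega$ be nontrivial. Then $u_0\ne0$, and some $v\in\Omega$ is not parallel to $u_0$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and put

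$$
G(\theta)=h\big(\theta\Pi+(1-\theta)(I-\Pi)\big),\qquad \psi(\theta)=G(\theta)-(1-\theta)G(0).
$$

The function $G$ is concave and $1$-Lipschitz on $[0,1]$. Moreover $G(1)=0$, and $G(0)\le u_0^\top(I-\Pi)u_0<\|u_0\|^2=2G(\frac12)$. So $\psi$ is concave, vanishes at $0$ and $1$, and has integral $m=\int_0^1\psi>0$.

Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $C_t$ be independent, equal to $\Pi$ with probability $\theta$ and to $I-\Pi$ otherwise. By Laplace's rule of succession, the posterior mean $\hat\theta_t$ before round $t$ is uniformly distributed on $\{i/(t+1):1\le i\le t\}$.

The learner's expected loss in round $t$ is at least $\mathbb EG(\hat\theta_t)$. The best decision for the true $\theta$ has expected loss $\mathbb EG(\theta)$. Since $\mathbb E\hat\theta_t=\mathbb E\theta$, the difference is at least

$$
\frac1t\sum_{i=1}^t\psi\Big(\frac i{t+1}\Big)-m .
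$$

On an interval of length $\epsilon$, the area between a concave function and its chord is at most $\epsilon^2/8$ times the decrease in its slope. The slope of $\psi$ decreases by at most $2$ in total. Hence

$$
\frac1{t+1}\sum_{i=1}^t\psi\Big(\frac i{t+1}\Big)\ge m-\frac1{4(t+1)^2}.
$$

Round $t$ therefore contributes at least $\frac mt-\frac1{4t(t+1)}$. The expected regret is at least $m\ln T-\frac14$.

**The square-root upper bound.** Run projected online gradient descent [18] with step $\eta$ on the linear losses $\operatorname{Tr}(UC_t)$, over the convex hull of $\{uu^\top:u\in\Omega\}$. Given its iterate $U_t$, draw $y_t\in\Omega$ with $\mathbb Ey_ty_t^\top=U_t$. The squared Frobenius diameter of this set is at most $2$, and $\|C_t\|_F^2\le n$. The usual telescoping argument bounds the regret on every interval by $1/\eta+\eta nT/2$. This equals $\sqrt{2nT}$ for $\eta=\sqrt{2/(nT)}$.

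**The square-root lower bound.** Suppose that $\Omega$ is not shadow-convex. By Lemma 4, some $C\succ0$ has minimizers $u,v\in\Omega$ with $v\ne\pm u$. Rescale so that $C\preceq I/2$. Let $B=uu^\top-vv^\top\ne0$, and choose $\epsilon>0$ with $0\preceq C\pm\epsilon B\preceq I$.

Play $C_t=C+\epsilon s_tB$ with independent uniform signs $s_t$. The learner's expected loss is at least $Th(C)$. Since $u^\top Bu-v^\top Bv=\|B\|_F^2$, the better of $u$ and $v$ has expected loss

$$
Th(C)-\frac\epsilon2\|B\|_F^2\;\mathbb E\Big|\sum_ts_t\Big| .
$$

By Khintchine's inequality, the last expectation is at least $\sqrt{T/2}$.

**Deterministic algorithms.** Keep the same $C$, $u$ and $v$, and note that $0\notin\Omega$. Against a deterministic algorithm, define the sequence recursively by

$$
C_t=C+\frac{Cy_ty_t^\top C}{\|y_t\|_C^2}\preceq2C\preceq I .
$$

The learner loses $2\|y_t\|_C^2\ge2h(C)$ in every round. The Gram matrix of $u$ and $v$ in the inner product $\langle\cdot,\cdot\rangle_C$ has largest eigenvalue $h(C)+|\langle u,v\rangle_C|$. So the average of the losses of $u$ and $v$ in any round is at most $\frac32h(C)+\frac12|\langle u,v\rangle_C|$. It follows that

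$$
\mathcal R_{1,T}\ge\frac T2\big(h(C)-|\langle u,v\rangle_C|\big).
$$

The coefficient of $T$ is positive, because $\|u\|_C^2=\|v\|_C^2=h(C)$ and $v\ne\pm u$. ∎
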